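\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{On the worst-case complexity of sampling Kaczmarz-Motzkin methods for large-scale nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sharpen the convergence theorem of Zhang, Bao, Li and Wang for the nonlinear sampling Kaczmarz-Motzkin (NSKM) method. For $m$ equations, scaled condition number $\kappa$ and tangential cone constant $\eta<\frac12$, that theorem guarantees $O(m\kappa^2/(1-2\eta))$ iterations per digit, whatever the sample size $\beta$. Under the same hypotheses, we first replace the factor $m$ by $\max\{m/\beta,\beta\}$, and by about $\sqrt m/2$ for a suitable $\beta$. Then, for $\beta=1$, we replace the product $\kappa^2/(1-2\eta)$ by the sum $\kappa^2+1/(1-2\eta)$. Lower bounds, valid for every number of iterations, show that these estimates have the exact order in $m,\beta,\kappa,\eta$ jointly when $\beta\le2\sqrt m$, and in $m,\beta,\kappa$ for every $\beta$ when $\eta$ is fixed. The gain in $m$ carries over to the projected variants of the method.
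\end{abstract}

\section{Introduction}
We are concerned with the system of nonlinear equations
\begin{equation}\label{sys}
f(x)=0,
\end{equation}
where $f=(f_1,\dots,f_m)^T$ is continuously differentiable on an open set $\mathscr D(f)\subseteq\mathbb R^n$ and $m$ is large. A solution is denoted by $x^*$.

Kaczmarz-type methods solve \eqref{sys} with one row of the Jacobian per step. Wang et al.\ \cite{WLBG} extended the randomized method of Strohmer and Vershynin \cite{SV} to this setting. Their nonlinear randomized Kaczmarz (NRK) method evaluates all $m$ residuals in every step. Following De Loera, Haddock and Needell \cite{DHN}, Zhang, Bao, Li and Wang \cite{ZBLW} introduced the NSKM method, which evaluates $\beta$ random residuals and uses the largest. Under the local tangential cone condition with constant $\eta<\frac12$, their main result \cite[Theorem 1]{ZBLW} contracts the mean squared error at the point $x$ by the factor
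\begin{equation}\label{old1}
1-\frac{1-2\eta}{(1+\eta)^2}\,\frac{\sigma_{\min}^2(f'(x))}{m\|f'(x)\|_F^2}.
\end{equation}

The strongest estimate that we know for the same iteration is due to Zhang, Li and Tang \cite[Theorem 1]{ZLT}. Their factor is\footnote{It is printed in \cite{ZLT} with $1+\eta^2$ in place of $(1+\eta)^2$. That constant comes from the inequality $\|a-b\|^2\ge\|a\|^2-\|b\|^2$ in the proof of their Lemma 4, which fails in general. The triangle inequality gives the form quoted here. The two constants differ by a factor below $9/5$.}
\begin{equation}\label{old2}
1-\frac{1-2\eta}{(1+\eta)^2}\,\frac{\beta}{\xi}\,\frac{\sigma_{\min}^2(f'(x))}{m\|f'(x)\|_{2,\infty}^2},
\end{equation}
where $\xi\in[1,\beta]$ is the dynamic range of the current residual, a quantity used by Haddock and Ma \cite{HM} for linear systems. Since $\xi$ can equal $\beta$, neither factor guarantees a gain from a larger sample. The linear theory in \cite{DHN,HM} assumes equal row norms, changes the sampling law, or pays for the ratio of the extreme row norms. For a nonlinear system the row norms vary with $x$, and finding them requires gradient evaluations. Other work modifies the iteration, by damping \cite{LS}, Bregman projections \cite{GLW}, or blocks and momentum \cite{XY,DWZ}.

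In this paper, we keep the iteration and the hypotheses of \cite{ZBLW}. Let $\kappa$ bound $\|f'(x)\|_F/\sigma_{\min}(f'(x))$. In the worst case, \eqref{old1} and \eqref{old2} both give $O(m\kappa^2/(1-2\eta))$ iterations per digit. We first show that the decrement in \eqref{old1} can be multiplied by an explicit number $\nu\ge\min\{\beta,m/\beta\}$, which equals $\beta$ for all $\beta\le2\sqrt m-6$. For $\beta=1$, where $\nu=1$, we show that the costs of conditioning and of nonlinearity add instead of multiplying. We then construct matching examples. For $m\ge3$ and $\kappa$ above an absolute constant, the worst-case number of iterations per digit has the order
\[
\begin{cases}
m\left(\kappa^2+\dfrac1{1-2\eta}\right),&\beta=1,\\[3mm]
\dfrac{m\kappa^2}{\beta(1-2\eta)},&2\le\beta\le2\sqrt m,\\[3mm]
\left(\dfrac m\beta+\beta\right)\kappa^2,&1\le\beta\le m,\ \eta\text{ fixed}.
\end{cases}
\]
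The implied constants in the first two lines are absolute. For fixed $\eta$, the worst-case iteration count is therefore smallest when $\beta$ has order $\sqrt m$.

Section \ref{sec2} recalls the NSKM method and proves the two upper bounds. Section \ref{sec3} treats variants of the method, and Section \ref{sec4} contains the lower bounds. Conclusions are drawn in Section \ref{sec5}.

Vectors, including gradients, are columns, and $\|\cdot\|$ is the Euclidean norm. The closed ball of radius $\rho$ about $x$ is $\mathscr B_\rho(x)$. For a matrix $A$ of full column rank, $\|A\|_F$, $\|A\|_{2,\infty}$ and $\sigma_{\min}(A)$ are its Frobenius norm, largest row norm and least singular value, and $\kappa(A)=\|A\|_F/\sigma_{\min}(A)$. Expectation given the first $k$ iterations is written $E_k$. We abbreviate
\[
\gamma=1-2\eta,\qquad p=\beta/m.
\]
The symbols $C_0,C_1,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

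\section{The nonlinear sampling Kaczmarz-Motzkin method}\label{sec2}
We recall the iteration, collect the tools, and then prove the two convergence theorems.

\subsection{The NSKM method}
The correction associated with the $i$th equation is
\[
h_i(x)=\frac{f_i(x)}{\|\nabla f_i(x)\|^2}\nabla f_i(x).
\]
\begin{alg}[The NSKM method \cite{ZBLW}]\label{alg1}
Given $x_0$ and $\beta\in\{1,\dots,m\}$, repeat for $k=1,2,\dots$:
\begin{enumerate}
\item Draw a uniformly random $\beta$-element subset $\tau_k$ of $\{1,\dots,m\}$, independently of the past.
\item Let $i_k\in\tau_k$ maximize $|f_i(x_{k-1})|$, ties going to the smallest index.
\item Put $x_k=x_{k-1}-h_{i_k}(x_{k-1})$.
\end{enumerate}
\end{alg}

\subsection{Convergence analysis of the NSKM method}
\begin{definition}[\cite{HNS,WLBG}]
The map $f$ satisfies the local tangential cone condition with constant $\eta$ in $\mathscr B_\rho(x_0)\subset\mathscr D(f)$ if, for all $i$ and all $x,y$ in this ball,
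\begin{equation}\label{tcc}
|f_i(x)-f_i(y)-\langle\nabla f_i(x),x-y\rangle|\le\eta|f_i(x)-f_i(y)|.
\end{equation}
\end{definition}

We work under the hypotheses of \cite[Theorem 1]{ZBLW}.
\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(i)] Condition \eqref{tcc} holds in $\mathscr B_\rho(x_0)$ with $0\le\eta<\frac12$.
\item[(ii)] In this ball, $f'(x)$ has full column rank and no zero row.
\item[(iii)] There is a solution $x^*\in\mathscr B_{\rho/2}(x_0)$.
\end{itemize}
\end{assumption}
Put $R=\rho/2$ and $B=\mathscr B_R(x^*)$, so that $x_0\in B\subset\mathscr B_\rho(x_0)$. Let $\kappa(f)=\max_{x\in B}\kappa(f'(x))$, and denote the decrease of the squared error in one step by
\[
D_i(x)=\|x-x^*\|^2-\|x-h_i(x)-x^*\|^2=2\langle h_i(x),x-x^*\rangle-\|h_i(x)\|^2.
\]

\begin{lem}[cf.\ \cite{WLBG,ZBLW}]\label{basic}
Let Assumption \ref{ass} hold and let $x\in B$. For every $y\in B$ with $f_i(y)=0$,
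\begin{equation}\label{two}
(1-\eta)\|h_i(x)\|^2\le\langle h_i(x),x-y\rangle\le(1+\eta)\|h_i(x)\|^2.
\end{equation}
In particular $D_i(x)\ge\gamma\|h_i(x)\|^2$, and all iterates lie in $B$. Moreover,
\[
(1+\eta)\|f(x)\|\ge\sigma_{\min}(f'(x))\|x-x^*\|.
\]
\end{lem}
\begin{proof}
Multiplying \eqref{tcc} by $|f_i(x)|/\|\nabla f_i(x)\|^2$ gives \eqref{two}, and the choice $y=x^*$ bounds $D_i$. Condition \eqref{tcc} also gives $|\langle\nabla f_i(x),x-x^*\rangle|\le(1+\eta)|f_i(x)|$. Squaring and summing over $i$ proves the last claim.
\end{proof}

Fix any ordering of the $m$ indices. As in \cite{DHN,ZBLW}, the first sampled index occupies position $j$ with probability
\[
p_j=\binom{m-j}{\beta-1}\Big/\binom m\beta,\qquad p=p_1\ge p_2\ge\dots\ge p_m\ge0.
\]
\begin{definition}
For a matrix $A$ whose squared row norms, sorted by size, are $w_1\ge\dots\ge w_m>0$, set
\[
\Lambda(A)=\min_{1\le s\le m}\frac1s\sum_{j=1}^s\frac{p_j}{w_j}.
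\]
The sampling gain is $\nu=\min\bigl\{\beta,\ \bigl(\sum_{j=1}^m\sqrt{p_j}\bigr)^2\bigr\}$.
\end{definition}

\begin{lem}\label{gain}
\leavevmode
\begin{itemize}
\item[(i)] For $1\le s\le m$, we have $\bigl(\sum_{j=1}^s\sqrt{p_j}\bigr)^2\ge\nu s/m$.
\item[(ii)] We have $\min\{\beta,m/\beta\}\le\nu\le\min\{\beta,4m/\beta\}$. If $\beta\le2\sqrt m-6$, then $\nu=\beta$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $c=\sqrt{\nu/m}$ and $g_s=\sum_{j\le s}\sqrt{p_j}-c\sqrt s$. Then $g_0=0$ and $g_m\ge0$. The increment $g_j-g_{j-1}$ has the sign of $b_j-c$, where $b_j=\sqrt{p_j}\,(\sqrt j+\sqrt{j-1})$.

Put $m'=m-\beta+1$. On $1\le j\le m'$, the sequence $p_j$ is log-concave because $p_{j+1}/p_j=1-(\beta-1)/(m-j)$ is nonincreasing. The positive concave sequence $\sqrt j+\sqrt{j-1}$ is log-concave too. Thus $b_j$ is log-concave up to $m'$ and zero afterwards, so it is unimodal. Since $b_1=\sqrt p\ge c$, the indices with $b_j\ge c$ form an initial interval. Hence $g$ is first nondecreasing and then nonincreasing, and $g_s\ge\min\{g_0,g_m\}=0$.

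(ii) Let $Q_j=\sum_{l\ge j}p_l=\binom{m-j+1}{\beta}/\binom m\beta$. Then
\begin{equation}\label{hazard}
pQ_j\le\frac{\beta Q_j}{m-j+1}=p_j\le p.
\end{equation}
For $j\le m'$ this yields
\[
\frac{p_j}{\sqrt p}\le\sqrt{p_j}\le\frac{Q_j-Q_{j+1}}{\sqrt{pQ_j}}\le\frac2{\sqrt p}\bigl(\sqrt{Q_j}-\sqrt{Q_{j+1}}\bigr).
\]
Summation gives $1/p\le(\sum_j\sqrt{p_j})^2\le4/p$, which is the first claim. Also, for $j\le m'$,
\[
Q_j=\prod_{l=0}^{\beta-1}\Bigl(1-\frac{j-1}{m-l}\Bigr)\ge\Bigl(1-\frac{j-1}{m'}\Bigr)^\beta .
\]
Therefore, by \eqref{hazard},
\[
\sum_j\sqrt{p_j}\ge\sqrt p\,m'\int_0^1(1-t)^{\beta/2}\,dt=\sqrt\beta\,\frac{2m'}{\sqrt m(\beta+2)}.
\]
If $\beta\le2\sqrt m-6$, then $\sqrt m(\beta+2)\le2m-4\sqrt m\le2m'$, and so $\nu=\beta$.
\end{proof}

\subsubsection{Convergence analysis I}
The first theorem concerns the sample size.
\begin{thm}\label{main}
Under Assumption \ref{ass}, the NSKM iterates satisfy, with $J=f'(x_{k-1})$,
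\begin{equation}\label{step}
E_{k-1}\|x_k-x^*\|^2\le\Bigl(1-\frac{1-2\eta}{(1+\eta)^2}\Lambda(J)\sigma_{\min}^2(J)\Bigr)\|x_{k-1}-x^*\|^2,
\end{equation}
where
\begin{equation}\label{lam}
\Lambda(J)\ge\max\Bigl\{\frac{\nu}{m\|J\|_F^2},\ \frac1{m\|J\|_{2,\infty}^2}\Bigr\}.
\end{equation}
Consequently, for all $k\ge0$,
\begin{equation}\label{iter}
E\|x_k-x^*\|^2\le\Bigl(1-\frac{(1-2\eta)\,\nu}{(1+\eta)^2\,m\,\kappa(f)^2}\Bigr)^k\|x_0-x^*\|^2.
\end{equation}
\end{thm}
\begin{proof}
Order the equations by decreasing $|f_i(x_{k-1})|$, breaking ties as in Algorithm \ref{alg1}. Let $r_j$ and $\tilde w_j$ be the squared residual and the squared gradient norm in position $j$, and put $r_{m+1}=0$. Let $w_1\ge\dots\ge w_m$ be the numbers $\tilde w_j$ sorted by size. The sequence $p_jr_j$ is nonincreasing, so the rearrangement inequality gives
\begin{equation}\label{rearr}
E_{k-1}\|h_{i_k}(x_{k-1})\|^2=\sum_{j=1}^m\frac{p_jr_j}{\tilde w_j}\ge\sum_{j=1}^m\frac{p_jr_j}{w_j}.
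\end{equation}
Since $r_s\ge r_{s+1}$, summation by parts shows that
\begin{align*}
\sum_{j=1}^m\frac{p_jr_j}{w_j}&=\sum_{s=1}^m(r_s-r_{s+1})\sum_{j=1}^s\frac{p_j}{w_j}\\
&\ge\Lambda(J)\sum_{s=1}^ms(r_s-r_{s+1})=\Lambda(J)\|f(x_{k-1})\|^2.
\end{align*}
Lemma \ref{basic} now gives \eqref{step}.

By Lemma \ref{gain}(i) and the Cauchy-Schwarz inequality,
\[
\frac{\nu s}m\le\Bigl(\sum_{j=1}^s\sqrt{p_j}\Bigr)^2\le\|J\|_F^2\sum_{j=1}^s\frac{p_j}{w_j}.
\]
This is the first bound in \eqref{lam}. The second follows from $w_j\le w_1$ and $\frac1s\sum_{j\le s}p_j\ge\frac1m$. Finally, $\kappa(J)\le\kappa(f)$ because $x_{k-1}\in B$, and \eqref{iter} follows by induction.
\end{proof}

\begin{remark}
(1) The guaranteed decrement is at least $\nu$ times that in \eqref{old1}. By Lemma \ref{gain}(ii), $\max_\beta\nu=2\sqrt m+O(1)$. In the unconstrained experiments of \cite{ZBLW}, $m\ge5000$ and the best sample sizes reported are $10$, $50$ and $100$. For these values $\nu=\beta$.

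(2) The factor \eqref{old2} is what results from replacing every $w_j$ in \eqref{rearr} by $w_1$. Its guaranteed value, at $\xi=\beta$, corresponds to the second entry in \eqref{lam}. So \eqref{step} is never weaker than that guarantee, and the two agree for equal row norms. If $\|J\|_F\asymp\|J\|_{2,\infty}$, for instance if $w_j=j^{-2}$, the new decrement is larger by a factor of order at least $\nu$.
\end{remark}

\subsubsection{Convergence analysis II}
Now let $\beta=1$. The factor $1-2\eta$ appears because a step may hardly reduce the error. We show that such a step is close to a reflection in a fixed hyperplane, and that random reflections reduce a second quadratic form. Put
\[
u_i=\frac{\nabla f_i(x^*)}{\|\nabla f_i(x^*)\|},\quad S=\sum_{i=1}^mu_iu_i^T,\quad\lambda=\lambda_{\min}(S),\quad\ell=\max_iu_i^TS^{-1}u_i.
\]
Since $S\succeq f'(x^*)^Tf'(x^*)/\|f'(x^*)\|_{2,\infty}^2$ and $S\succeq u_iu_i^T$, we have
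\begin{equation}\label{lamell}
1/\lambda\le\kappa(f)^2,\qquad\ell\le\min\{1,1/\lambda\}.
\end{equation}
The next lemma starts from the classical fact that \eqref{tcc} makes level sets affine \cite{HNS}.

\begin{lem}\label{reflect}
Let Assumption \ref{ass} hold, and fix $x\in B$ and an index $i$. Write $e=x-x^*$, $d=\langle u_i,e\rangle$, $D=D_i(x)$ and $h=h_i(x)=\alpha u_i+v$ with $v\perp u_i$. Then
\[
2R\|v\|\le D,\qquad\|v\|^2\le D/4,\qquad(2d-\alpha)^2\le12D.
\]
\end{lem}
\begin{proof}
Condition \eqref{tcc} for the pair $(x^*,y)$ shows that a point $y\in B$ has $f_i(y)=0$ if and only if $\langle u_i,y-x^*\rangle=0$. If $h=0$, then $d=0$ and all claims are trivial. Assume $h\ne0$.

Apply \eqref{two} to the zeros $y=x^*\pm Rv/\|v\|$ of $f_i$, or to $y=x^*$ if $v=0$. Both numbers $\langle h,e\rangle\mp R\|v\|$ lie in $[\frac12\|h\|^2,\frac32\|h\|^2]$. Hence
\[
2R\|v\|\le2\langle h,e\rangle-\|h\|^2=D,\qquad2R\|v\|\le\|h\|^2.
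\]
Since $D\le R^2$, the first inequality also gives $\|v\|^2\le D/4$.

Next, apply \eqref{two} to the zero $y=x-du_i\in B$. This gives $\frac12\|h\|^2\le\alpha d\le\frac32\|h\|^2$. Thus $\alpha\ne0$ and $\|v\|\le\alpha d/R\le|\alpha|$. It follows that $\alpha^2\le\|h\|^2\le2\alpha^2$ and $\frac12\le d/\alpha\le3$. The number $b=2d-\alpha$ therefore satisfies $0\le b/\alpha\le5$. Expanding $D$, we find
\[
\alpha b=D-2\langle v,e\rangle+\|v\|^2\le\tfrac94D.
\]
Consequently $b^2\le5\alpha b\le12D$.
\end{proof}

\begin{thm}\label{additive}
Under Assumption \ref{ass}, the NSKM iterates with $\beta=1$ satisfy, for all $k\ge0$,
\[
E\|x_k-x^*\|^2\le\frac{10}9\Bigl(1-\frac1T\Bigr)^k\|x_0-x^*\|^2,
\]
where
\[
T=m\Bigl(\frac5\lambda+\frac\ell{1-2\eta}\Bigr)\le m\Bigl(5\kappa(f)^2+\frac1{1-2\eta}\Bigr).
\]
\end{thm}
\begin{proof}
Let $W(e)=e^TS^{-1}e$. Fix $x\in B$ and attach the index $i$ to the quantities of Lemma \ref{reflect}. Put $b_i=2d_i-\alpha_i$ and $g_i=\langle u_i,S^{-1}e\rangle$. Then
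\[
W(e-h_i)-W(e)=-4d_ig_i+2b_ig_i-2\langle v_i,S^{-1}e\rangle+W(h_i).
\]
Lemmas \ref{basic} and \ref{reflect} bound the last three terms:
\begin{align*}
2b_ig_i&\le2\lambda g_i^2+\frac{b_i^2}{2\lambda}\le2\lambda g_i^2+\frac{6D_i}\lambda,\\
2|\langle v_i,S^{-1}e\rangle|&\le\frac{2R\|v_i\|}\lambda\le\frac{D_i}\lambda,\\
W(h_i)&\le2\ell\alpha_i^2+\frac{2\|v_i\|^2}\lambda\le\frac{2\ell D_i}\gamma+\frac{D_i}{2\lambda}.
\end{align*}
Set $\Gamma=9/\lambda+2\ell/\gamma$ and $V(e)=\Gamma\|e\|^2+W(e)$. The first term of $V$ decreases by $\Gamma D_i$, which absorbs all the multiples of $D_i$ above. Thus
\[
V(e-h_i)-V(e)\le-4d_ig_i+2\lambda g_i^2.
\]
The definition of $S$ gives $\sum_id_ig_i=\|e\|^2$ and $\sum_ig_i^2=W(e)\le\|e\|^2/\lambda$. Also $V(e)\le(\Gamma+1/\lambda)\|e\|^2=(2T/m)\|e\|^2$. Hence
\[
\frac1m\sum_{i=1}^mV(e-h_i)\le V(e)-\frac2m\|e\|^2\le\Bigl(1-\frac1T\Bigr)V(e).
\]
Since $i_k$ is uniform, $EV(x_k-x^*)\le(1-1/T)^kV(x_0-x^*)$. The theorem follows from $\Gamma\|e\|^2\le V(e)\le\frac{10}9\Gamma\|e\|^2$ and \eqref{lamell}.
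\end{proof}

\begin{remark}
(1) For $\beta=1$, \cite[Theorem 2]{ZLT} gives a decrement of order $(1-2\eta)\lambda/m$, with $\lambda$ evaluated at the current iterate. In Theorem \ref{additive}, $T\le6m/\lambda$ as soon as $1-2\eta\ge\ell\lambda$. On an ill-conditioned system, the nonlinearity thus costs only a constant until $\eta$ is very close to $\frac12$. This gain is present for equal row norms as well.

(2) The form $W$ is a familiar tool for linear problems; see \cite{LW,BBG}. Lemma \ref{reflect} is what makes it usable for nonlinear steps, with constants independent of $\eta$.
\end{remark}

\section{The variants of the NSKM method}\label{sec3}
We transfer Theorem \ref{main} to constrained problems, and then consider a selection rule whose gain does not stop at $\sqrt m$.

\subsection{The PSKM and APSKM methods}
Suppose the solution must lie in an intersection $C$ of finitely many closed convex sets. The projected (PSKM) and accelerated projected (APSKM) methods of \cite{ZBLW} first take an NSKM step from $x_{k-1}$ to a point $\tilde x_k$. They then obtain $x_k$ by a random projection, or by extrapolated random projections. By \cite[Lemmas 7 and 8]{ZBLW}, both satisfy $\|x_k-y\|\le\|\tilde x_k-y\|$ for every $y\in C$.

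\begin{coroll}
If Assumption \ref{ass} holds and $x^*\in C$, then the PSKM and APSKM iterates satisfy \eqref{step} and \eqref{iter}.
\end{coroll}
\begin{proof}
Taking $y=x^*$ shows that the iterates stay in $B$ and that the bound \eqref{step} for $\tilde x_k$ passes to $x_k$.
\end{proof}

\subsection{The proportional method}
Replace Step 2 of Algorithm \ref{alg1} by the following rule: choose $i_k\in\tau_k$ with probability proportional to $f_i(x_{k-1})^2$, and do not move if all sampled residuals vanish. These probabilities come from the NRK method \cite{WLBG}, which is the case $\beta=m$; see \cite{St} for linear systems.

\begin{thm}\label{prop}
Under Assumption \ref{ass}, the proportional method satisfies \eqref{iter} with $\nu$ replaced by $\beta$, for every $1\le\beta\le m$.
\end{thm}
\begin{proof}
Evaluate all functions at $x_{k-1}$. Given $\tau_k=\tau$ with $\sum_{i\in\tau}f_i^2>0$, the Cauchy-Schwarz inequality shows that the mean of $\|h_{i_k}\|^2$ is
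\[
\frac1{\sum_{i\in\tau}f_i^2}\sum_{i\in\tau}\frac{f_i^4}{\|\nabla f_i\|^2}\ge\frac{\sum_{i\in\tau}f_i^2}{\|f'\|_F^2}.
\]
The right-hand side has mean $p\|f\|^2/\|f'\|_F^2$ over $\tau$. Lemma \ref{basic} completes the proof.
\end{proof}

\section{Worst-case problems}\label{sec4}
Fix $m,\beta,\kappa,\eta$, and define for the NSKM method
\[
\mathscr E_k=\sup\frac{E\|x_k-x^*\|^2}{\|x_0-x^*\|^2}.
\]
The supremum runs over all systems of $m$ equations and starting points $x_0\ne x^*$ that satisfy Assumption \ref{ass} with constant $\eta$ and have $\kappa(f)\le\kappa$. In the examples below $n\le3$, $x^*=0$, and \eqref{tcc} holds on all of $\mathbb R^n$.

\subsection{Linear problems}
We begin with a construction for arbitrary prescribed row norms.
\begin{thm}\label{linear}
Let $w_1\ge\dots\ge w_m>0$, $2\le s\le m$ and $0<\sigma^2\le3sw_s/32$. If $s<m$, assume also $\sigma^2\le\sum_{j>s}w_j$. Then there are a matrix $A$ of full column rank, with squared row norms $w_j$ and $\sigma_{\min}^2(A)\ge\sigma^2$, and a unit vector $x_0$, such that the NSKM iterates for $Ax=0$ satisfy
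\[
E\|x_k\|^2\ge\exp\Bigl(-\frac{22k\sigma^2}s\sum_{j=1}^s\frac{p_j}{w_{\min\{2j,s\}}}\Bigr)
\]
for all $\beta$ and $k$.
\end{thm}
\begin{proof}
Let $\theta>0$ satisfy $\theta^2=8\sigma^2/(3s)\le w_s/4$, and put $c_j=\sqrt{w_j-\theta^2}$ for $j\le s$. Take the rows
\[
(\theta,(-1)^jc_j,0)\quad(j\le s),\qquad(0,0,\sqrt{w_j})\quad(j>s),
\]
omitting the third column if $s=m$. Since $c_j$ is nonincreasing, $|\sum_{j\le s}(-1)^jc_j|\le c_1$. The Gram matrix of the first two columns therefore has determinant at least $(s-1)\theta^2\sum c_j^2$. Its trace is at most $\frac43\sum c_j^2$, so its least eigenvalue is at least $\frac34(s-1)\theta^2\ge\sigma^2$. The third column is orthogonal to the first two. Hence $\sigma_{\min}^2(A)\ge\sigma^2$.

For $j\le s$, let $L_j$ be the line spanned by $(c_j,-(-1)^j\theta,0)$. Its angle with the first axis has sine $\theta/\sqrt{w_j}\le\frac12$. Choose $x_0\in L_1$. A step with index $j\le s$ projects the iterate onto $L_j$, and any other step leaves it fixed. The angle $\vartheta$ between $L_i$ and $L_j$ is at most $\pi/3$, and $1-t\ge e^{-2t}$ on $[0,\frac34]$. So a step from $L_i$ to $L_j$ multiplies the squared norm by
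\[
1-\sin^2\vartheta\ge\exp\bigl(-4\theta^2(1/w_i+1/w_j)\bigr).
\]
Put $Y_l=1/w_{i_l}$ if $i_l\le s$, and $Y_l=0$ otherwise. Multiplying these estimates and using $1/w_1\le1/w_j$ for the initial line, we get
\begin{equation}\label{path}
\|x_k\|^2\ge\exp\Bigl(-8\theta^2\sum_{l=1}^kY_l\Bigr).
\end{equation}

Suppose $x_{l-1}\in L_i$. Up to a common positive factor, the absolute residual of row $j\le s$ is $c_i+c_j$ if $i+j$ is odd, and $|c_i-c_j|$ otherwise. List first the indices $j\le s$ with $i+j$ odd, in increasing order. Follow them by the other indices $j\le s$, and then by the rest. The first sampled index has position $t$ with probability $p_t$, and there are three cases.
\begin{itemize}
\item It is an index $j$ of the first group. Then $j\le\min\{2t,s\}$. The selected row has at least the same absolute residual, so $i_l\le s$ and $c_{i_l}\ge c_j$. Thus $Y_l\le1/w_{\min\{2t,s\}}$.
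\item It is in the second group. Then $2t\ge s$ and $Y_l\le1/w_s$.
\item It is in the third group. Then $Y_l=0$.
\end{itemize}
Hence $E_{l-1}Y_l\le\sum_{t\le s}p_t/w_{\min\{2t,s\}}$. Since $8\theta^2\le22\sigma^2/s$, Jensen's inequality applied to \eqref{path} proves the theorem.
\end{proof}

\begin{coroll}\label{lincor}
For $m\ge3$, $\kappa\ge5$ and all $\beta,\eta,k$,
\[
\mathscr E_k\ge\exp\Bigl(-\frac{66\beta k}{m\kappa^2}\Bigr)\qquad\text{and}\qquad\mathscr E_k\ge\exp\Bigl(-\frac{572k}{\beta\kappa^2}\Bigr).
\]
\end{coroll}
\begin{proof}
For the first bound, apply Theorem \ref{linear} with $s=2$, $w_1=w_2=1$, $w_j=1/(m-2)$ for $j\ge3$, and $\sigma^2=3/\kappa^2$. Here $\|A\|_F^2=3$ and $p_1+p_2\le2p$.

For the second, take $s=m$, $w_j=(1+jp)^{-2}+1/\beta$ and $\sigma^2=2m/(\beta\kappa^2)$. Then $\sigma^2\le3mw_m/32$ and $\sum_jw_j\le2m/\beta$, so $\kappa(A)\le\kappa$. By \eqref{hazard}, $Q_{j+1}\le(1-p)Q_j$. Thus the law $(p_j)$ is stochastically dominated by the geometric law with mean $1/p$, whose second moment is at most $2/p^2$. Therefore
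\[
\sum_j\frac{p_j}{w_{\min\{2j,m\}}}\le\sum_jp_j(1+2jp)^2\le13,
\]
and Theorem \ref{linear} gives the claim.
\end{proof}

\begin{remark}
(1) The first example uses only that the sample meets $\{1,2\}$ with probability at most $2p$. It applies to every rule for choosing $i_k$ from $\tau_k$. For fixed $\eta$, Theorem \ref{prop} therefore has the optimal order among all such rules.

(2) The quantity $\Lambda$ also has the right order for each prescribed sequence of row norms with $w_j\le Lw_{\min\{2j,m\}}$ for all $j$. In Theorem \ref{linear}, take $\sigma$ small and let $s$ attain the minimum defining $\Lambda$, using $s=2$ if the minimizer is $1$. This gives $E\|x_k\|^2\ge\exp(-22Lk\Lambda(A)\sigma_{\min}^2(A))$, to be compared with \eqref{step}.
\end{remark}

\subsection{Nonlinear problems}
To capture the dependence on $\eta$, we let a nonlinear system imitate over-relaxation. For $0<\gamma\le\frac1{16}$, put
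\[
\omega=\frac2{1+2\gamma}\in(1,2),\qquad\mu=\omega(2-\omega)\le8\gamma\le\tfrac12.
\]
Given a matrix $A$ with rows $a_i^T$ and numbers $\omega_i\in\{1,\omega\}$, consider the iteration
\begin{equation}\label{relax}
x_k=x_{k-1}-\omega_{i_k}\frac{\langle a_{i_k},x_{k-1}\rangle}{\|a_{i_k}\|^2}a_{i_k},
\end{equation}
where $i_k$ is selected from the residual $Ax_{k-1}$ as in Algorithm \ref{alg1}.

\begin{lem}\label{sim}
Let $0<\gamma\le\frac1{16}$, let $A$ have full column rank and no zero row, and fix $x_0$ and $K$. There is an $f$ satisfying Assumption \ref{ass}, with $x^*=0$ and $\kappa(f)\le3\kappa(A)$, whose first $K$ NSKM iterates coincide with those of \eqref{relax} for every sequence of samples.
\end{lem}
The proof is given in the Appendix. By the angle of a nonzero vector in the plane, we mean the angle in $(-\frac\pi2,\frac\pi2]$ of the line it spans.

\begin{lem}\label{plane}
Let $x\in\mathbb R^2$ have angle $\psi$, and let $x'$, with angle $\psi'$, be its $\omega$-relaxed projection onto the line of angle $\phi$. Then
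\[
\|x'\|^2\ge e^{-16\gamma(\psi-\phi)^2}\|x\|^2,\qquad|\psi'|\le\max\{|\phi|,|\psi-2\phi|\}.
\]
\end{lem}
\begin{proof}
The step keeps the component along the line and multiplies the normal component by $1-\omega\in(-1,0)$. Hence $\|x'\|^2=(1-\mu\sin^2(\psi-\phi))\|x\|^2$, which gives the first bound. If $|\psi-\phi|\le\pi/2$, then, modulo $\pi$, the new angle lies between $\phi$ and $2\phi-\psi$. Otherwise $\psi$ and $\phi$ have opposite signs, and $|\psi-2\phi|>\pi/2\ge|\psi'|$.
\end{proof}

The next theorem shows that Theorem \ref{additive} is sharp, and that its additive form fails already for $\beta=2$.

\begin{thm}\label{nonlinear}
Let $m\ge3$, $\kappa\ge\kappa_0=2\cdot10^5$, $0\le\eta<\frac12$ and $K\ge1$.
\begin{itemize}
\item[(i)] If $\beta=1$, then $\displaystyle\mathscr E_K\ge\exp\Bigl(-\frac{C_0K}{m(\kappa^2+1/\gamma)}\Bigr)$.
\item[(ii)] If $2\le\beta\le2\sqrt m$, then $\displaystyle\mathscr E_K\ge\exp\Bigl(-\frac{C_0\gamma\beta K}{m\kappa^2}\Bigr)$.
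\end{itemize}
\end{thm}
\begin{proof}
For $\gamma>\frac1{16}$, both claims follow from the first bound in Corollary \ref{lincor}. Let $\gamma\le\frac1{16}$. By Lemma \ref{sim}, it suffices to exhibit slow iterations \eqref{relax} with $3\kappa(A)\le\kappa$.

(i) Take $a_1=x_0=(1,0)$, $a_i=(0,1)/\sqrt{m-1}$ for $i\ge2$, and all $\omega_i=\omega$. Then $\kappa(A)=\sqrt2$ and $E\|x_K\|^2=(1-\mu/m)^K\ge e^{-16\gamma K/m}$. The larger of this bound and the first bound in Corollary \ref{lincor} gives (i).

(ii) Put $\theta=2000/\kappa\le1/100$.

\emph{Case 1: $p>1/100$.} Then $\sqrt m<200$. Take $a_1=\frac12(-\sin\theta,\cos\theta)$, $a_i=(0,1)$ for $i\ge2$, all $\omega_i=\omega$, and $x_0=(1,0)$. The matrix $A^TA$ has trace at most $m$ and determinant $(m-1)\sin^2\theta/4$. Thus $3\kappa(A)\le9\sqrt m/\theta\le\kappa$.

Since $\beta\ge2$, row 1 can be selected at angle $\psi$ only if $|\sin(\psi-\theta)|\ge2|\sin\psi|$, which forces $|\psi|\le\theta$. By Lemma \ref{plane}, all iterates then have $|\psi|\le3\theta$, and $\|x_K\|^2\ge\exp(-256\gamma\theta^2K)$. This proves (ii) in Case 1.

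\emph{Case 2: $p\le1/100$.} Three rows will act almost as reflections in the plane of the first two coordinates. The other rows barely move the iterate, but they tend to outrank row 3 when it would increase the angle. We proceed in four steps.

\emph{Step 1: the matrix.} Let $\phi_1=-5\theta$, $\phi_2=\phi_3=3\theta$ and $t=\tan3\theta$. For $\delta>0$, take
\[
a_i=(-\sin\phi_i,\cos\phi_i,0)\ \ (i=1,2),\quad
a_3=\frac{2\delta(-t,1,0)}{\sqrt{m-3}},\quad
a_i=\frac{(-3\delta t,\delta,(-1)^i)}{\sqrt{m-3}}\ \ (i\ge4).
\]
Let $\omega_i=\omega$ for $i\le3$ and $\omega_i=1$ otherwise. As $\delta\to0$, we have $\|A\|_F^2\to3$ and $\sigma_{\min}^2(A)\to1-\cos8\theta\ge16\theta^2$. Hence $3\kappa(A)\le\kappa$ for small $\delta$.

\emph{Step 2: the limit $\delta\to0$.} Write $x=(y,z,\delta q)$, $F=z-ty$ and $G=z-3ty$. Up to the common factor $\delta/\sqrt{m-3}$, the absolute residuals of row 3 and of the rows $i\ge4$ are
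\begin{equation}\label{scores}
2|F|\qquad\text{and}\qquad|G+(-1)^iq|.
\end{equation}
A step with $i\le3$ keeps $q$ and applies to $(y,z)$ the relaxed projection onto the line of angle $\phi_i$. This map is invertible and does not depend on $\delta$. A step with $i\ge4$ is a linear map of $(y,z,q)$ that converges, as $\delta\to0$, to $(y,z,q)\mapsto(y,z,-(-1)^iG)$.

Choose a unit vector $(y_0,z_0)$ with angle at most $p\theta$ in absolute value. We require that, after any sequence of at most $K$ of the planar maps, $y$ and the residuals of rows 1 and 2 are nonzero. This excludes only finitely many directions. Put $q_0=z_0-3ty_0$.

There are finitely many maps from sample sequences $(\tau_1,\dots,\tau_K)$ to index sequences $(i_1,\dots,i_K)$. Along some sequence $\delta\to0$, the iteration therefore realizes one and the same map. The states converge along this sequence, and from now on $(y_k,z_k,q_k)$ denotes their limit. In the limit process, $i_k$ depends only on $\tau_1,\dots,\tau_k$. Rows 1 and 2 have priority over all others. Among the remaining rows, a strictly larger value in \eqref{scores} has priority. Lemma \ref{sim}, applied for each $\delta$, gives
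\begin{equation}\label{limit}
\mathscr E_K\ge E(y_K^2+z_K^2).
\end{equation}

\emph{Step 3: the drift of the angle.} Let $\psi_k$ be the angle of $(y_k,z_k)$, and put $s_k=|\psi_k|/\theta$. Let $I_k$ be the indicator of $i_k\le3$, with $I_0=0$. Fix $k<K$, and let $\pi_i$ be the conditional probability that $i_{k+1}=i$. A given index is sampled with probability $p$, and a given pair with probability at most $p^2$. Hence
\begin{equation}\label{pis}
\pi_1,\pi_2,\pi_3\le p,\qquad\pi_1,\pi_2\ge p(1-p).
\end{equation}
Suppose $I_k=0$. Then $|q_k|=|G|$, so one parity class of the rows $i\ge4$ has value $2|G|$ in \eqref{scores}, and the other has value $0$. Moreover,
\[
F^2-G^2=4ty_k^2(\tan\psi_k-2t).
\]
If $\psi_k\ge15\theta$, row 3 has priority over all rows $i\ge4$, so $\pi_3\ge p(1-2p)$. If $\psi_k<0$, at least $2+\lfloor(m-3)/2\rfloor\ge m/2$ rows have priority over row 3. A sample containing row 3 also contains another, uniformly distributed, row. Thus $\pi_3\le p/2$ in this case.

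By Lemma \ref{plane}, a step with $i\le3$ always has $s_{k+1}\le s_k+10$. If $s_k\ge15$, it has
\[
s_{k+1}\le s_k+\Delta_i,\qquad(\Delta_1,\Delta_2,\Delta_3)=\operatorname{sgn}(\psi_k)\,(10,-6,-6).
\]
The other steps leave $s_k$ unchanged. Let $s_k\ge15$. If $I_k=0$, then $\sum_{i\le3}\pi_i\Delta_i$ is at most $(-2+18p)p$ for $\psi_k>0$, and at most $(-1+10p)p$ for $\psi_k<0$. If $I_k=1$, \eqref{pis} alone bounds the sum by $(4+6p)p$. In all these cases,
\[
\sum_{i\le3}\pi_i\Delta_i\le p\bigl(-\tfrac12+5I_k\bigr).
\]
We expand $(s_k+\Delta_i)^3$ when $s_k\ge15$, and use $s_{k+1}\le25$ when $s_k<15$. Since $\pi_1+\pi_2+\pi_3\le3p$, this yields
\begin{equation}\label{drift}
E_ks_{k+1}^3-s_k^3\le p\bigl(-\tfrac32s_k^2+15I_ks_k^2+C_1(s_k+1)\bigr).
\end{equation}

\emph{Step 4: the loss of norm.} Let $\Sigma=\sum_{k<K}Es_k^2$. For $k\ge1$,
\[
E(I_ks_k^2)\le3pE(s_{k-1}+10)^2\le6p\,(Es_{k-1}^2+100).
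\]
Take expectations in \eqref{drift} and sum over $k<K$. With $s_0^3\le p$, $90p\le\frac9{10}$ and $C_1s_k\le\frac1{10}s_k^2+\frac52C_1^2$, we obtain
\[
-p\le Es_K^3-s_0^3\le p\bigl(-\tfrac12\Sigma+C_2K\bigr).
\]
Thus $\Sigma\le C_3K$. Only steps with $i\le3$ change $(y,z)$, so Lemma \ref{plane} and \eqref{pis} give
\[
E\log(y_K^2+z_K^2)\ge-48\gamma p\theta^2\sum_{k<K}E(s_k+5)^2\ge-\frac{C_4\gamma pK}{\kappa^2}.
\]
Jensen's inequality and \eqref{limit} complete the proof.
\end{proof}

We can now state the complexity of the method. Let $N(\varepsilon)$ be the least $k$ with $\mathscr E_k\le\varepsilon$.

\begin{coroll}
Let $m\ge3$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le\frac12$. For all $1\le\beta\le m$ and $0\le\eta<\frac12$,
\[
\frac1{C_5}\Bigl(\frac m\beta+\beta\Bigr)\kappa^2\le\frac{N(\varepsilon)}{\log(1/\varepsilon)}\le\frac{C_5}{1-2\eta}\Bigl(\frac m\beta+\beta\Bigr)\kappa^2.
\]
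Moreover,
\[
\frac{N(\varepsilon)}{\log(1/\varepsilon)}\asymp
\begin{cases}
m\left(\kappa^2+\dfrac1{1-2\eta}\right),&\beta=1,\\[3mm]
\dfrac{m\kappa^2}{\beta(1-2\eta)},&2\le\beta\le2\sqrt m.
\end{cases}
\]
\end{coroll}
\begin{proof}
By Lemma \ref{gain}(ii), $m/\nu\le\max\{m/\beta,\beta\}$, and this is at most $4m/\beta$ for $\beta\le2\sqrt m$. The upper bounds now follow from Theorems \ref{main} and \ref{additive}. The lower bounds follow from Corollary \ref{lincor} and Theorem \ref{nonlinear}.
\end{proof}

\section{Conclusions}\label{sec5}
Without changing the NSKM method or its hypotheses, we have reduced the factor $m$ in its iteration bound to $m/\nu$, which is about $\sqrt m/2$ at the best sample size. For $\beta\le2\sqrt m-6$, the bound on the number of gradient evaluations falls by the full factor $\beta$, while the bound on the number of residual evaluations stays the same. For $\beta=1$, the costs of conditioning and of nonlinearity are additive.

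The examples show that these bounds are optimal up to absolute constants for $\beta\le2\sqrt m$. For larger samples they are optimal for each fixed $\eta$, but we have not determined the joint dependence on $\beta$ and $\eta$ as $\eta\to\frac12$.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{sim}}
\begin{proof}
Let $Z$ consist of $0$ and all values $\langle a_i,x_k\rangle$, $0\le k\le K$, that \eqref{relax} can produce. This set is finite. Choose $r>0$ such that distinct points of $Z$ are at least $6r$ apart. Put $c=\frac12-\gamma$ and $\zeta=\gamma/2$, so that $c+\zeta=\eta$ and $1-c=1/\omega$.

Let $H$ be a nondecreasing $C^1$ function with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$ and $H'\le2$. Set $\chi(u)=H(\frac\zeta2\log(r/|u|))$ and $\chi(0)=1$. Then $\chi$ is even, $C^1$ and nonincreasing in $|u|$. It equals $1$ near $0$, vanishes for $|u|\ge r$, and satisfies $-\zeta\le u\chi'(u)\le0$. Define
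\[
X(t)=\sum_{z\in Z}\chi(t-z),\qquad\Psi(t)=\sum_{z\in Z}(t-z)\chi(t-z),\qquad\varphi(t)=t-c\Psi(t).
\]
We have $0\le X\le1$, $|\Psi|\le r$ and $X-\zeta\le\Psi'\le X$. Hence
\begin{equation}\label{der}
1-c\le\varphi'(t)\le1-cX(t)+\zeta/2\le1+\zeta.
\end{equation}
Also $\varphi(z)=z$ and $\varphi'(z)=1/\omega$ for $z\in Z$.

We claim that the divided differences of $\Psi$ satisfy
\begin{equation}\label{dd}
\Psi[t,t']\le\tfrac12(1+X(t))\qquad(t\ne t').
\end{equation}
If $t$ and $t'$ lie within distance $r$ of different points of $Z$, then $|\Psi[t,t']|\le2r/(4r)=\frac12$. Otherwise a single $z\in Z$ accounts for both $\Psi(t)$ and $\Psi(t')$. With $u=t-z$ and $u'=t'-z$, we then have $X(t)=\chi(u)$ and
\[
\Psi[t,t']=\chi(u)+\frac{u'}{u-u'}\bigl(\chi(u)-\chi(u')\bigr).
\]
The last term is nonpositive if $uu'\ge0$. If $uu'<0$, it equals $\frac{|u'|}{|u|+|u'|}(\chi(u')-\chi(u))$. This is nonpositive for $|u'|\ge|u|$, and at most $\frac12(1-\chi(u))$ for $|u'|<|u|$. So \eqref{dd} holds.

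From \eqref{der} and \eqref{dd}, we get $\frac12\le1-\frac c2(1+X(t))\le\varphi[t,t']\le1+\zeta$. Therefore
\begin{gather*}
\varphi'(t)-\varphi[t,t']\le\tfrac12(c+\zeta)\le\eta\,\varphi[t,t'],\\
\varphi'(t)\ge1-c\ge(1-\eta)(1+\zeta)\ge(1-\eta)\varphi[t,t'].
\end{gather*}
Thus $|\varphi'(t)-\varphi[t,t']|\le\eta\,\varphi[t,t']$, which is \eqref{tcc} for $\varphi$ on $\mathbb R$.

Define $f_i(x)=\varphi(\langle a_i,x\rangle)$ if $\omega_i=\omega$, and $f_i(x)=\langle a_i,x\rangle$ otherwise. Then $f(0)=0$ and \eqref{tcc} holds on $\mathbb R^n$. By \eqref{der}, $f'(x)$ is obtained from $A$ by multiplying its rows by numbers in $[\frac12,\frac32]$. Hence Assumption \ref{ass} holds for any $\rho>2\|x_0\|$, and $\kappa(f)\le3\kappa(A)$. At every point $x$ that \eqref{relax} can reach within $K$ steps, $f(x)=Ax$ and $\nabla f_i(x)=a_i/\omega_i$. By induction, the two iterations select the same indices and take the same steps.
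\end{proof}

\end{document}
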